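# The Sample Complexity of Fair Ranking under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Kempe, and Joachims call a random ranking $\phi$-fair if every agent reaches the top $k$ positions with at least $\phi$ times the posterior probability that her merit is among the $k$ highest. They maximize utility under this constraint with a linear program whose coefficients are estimated from posterior samples. For $n$ agents, existing analyses use $O(n^2\log n/\epsilon^2)$ samples and lose a factor $1-\epsilon$ in both fairness and utility.

We solve the linear program in closed form. We then show that $\lceil \phi^2/(16\epsilon^2)\rceil$ samples, regardless of $n$, suffice to draw an *exactly* $\phi$-fair ranking with a $1-\epsilon$ fraction of the optimal utility, in near-linear time. For arbitrary utilities and for the extension to matching, we show that the number of samples needed is $\Theta(\sqrt n/\epsilon^2)$ for each fixed $\phi\in(0,1)$. For the original high-probability guarantee, it is $\Theta(\phi^2 n\log(n/\delta)/\epsilon^2)$, where $\delta$ is the failure probability. All three rates come with matching lower bounds.

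## 1 Introduction

A principal who ranks applicants or products rarely knows which of them deserve the top positions. What the principal may have is a posterior distribution over their merits. Singh, Kempe, and Joachims (2021) proposed that an agent's claim to a position should follow from this posterior. An agent who is one of the ten best with probability 30% should appear in the top ten with probability at least $\phi\cdot 30\%$, where $\phi\in[0,1]$ sets the strength of the requirement.

Their main algorithmic result is that a utility-maximizing $\phi$-fair policy can be computed by linear programming (LP). The LP involves $n^2$ posterior probabilities, which usually have to be estimated by sampling. Their Propositions 4.3 and 4.4, corrected and extended to matching by Devic et al. (2023), give the following guarantee. With $O(n^2\log(n/\delta)/\epsilon^2)$ samples, one obtains with probability $1-\delta$ a policy that is $(1-\epsilon)\phi$-fair and has a $1-\epsilon$ fraction of the optimal utility.

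This cost is surprising, because both extremes are cheap. At $\phi=0$, one sorts by expected merit and needs no samples. At $\phi=1$, one sorts a single sample (Thompson sampling). We determine how many samples are needed in between.

### 1.1 Our Contributions

We consider two guarantees, defined in Section 3. In the first, the samples are part of the policy's randomization, as in Thompson sampling, and the resulting ranking must be exactly $\phi$-fair. The second is the high-probability guarantee above, which lets one batch of samples be reused indefinitely. The optimal numbers of samples are as follows.

| | Ranking model of Singh et al. | Arbitrary utilities, and matching |
|---|---|---|
| Exactly $\phi$-fair, utility $1-\epsilon$ | $\Theta(\phi^2/\epsilon^2)$ | $\Theta_\phi(\sqrt n/\epsilon^2)$ |
| Reusable, with probability $1-\delta$ | $\Theta(\phi^2n\log(n/\delta)/\epsilon^2)$ | $\Theta(\phi^2n\log(n/\delta)/\epsilon^2)$ |

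Here $0<\phi<1$, $n$ is large enough, and $\epsilon$ is small enough. The constants in $\Theta_\phi$ depend on $\phi$. The second row improves the earlier bound by a factor of $n$ for the same guarantee.

In Section 4, we solve the ranking LP explicitly and derive the bound that is free of $n$. For example, 625 samples give exact fairness and 99% of the optimal utility on every instance. The explicit solution also answers two questions of Singh et al.: it removes the need for an LP solver, and it gives the exact worst-case loss of their OPT/TS-Mixing policy.

In Section 5, we treat arbitrary utilities and preferences by analyzing the dual prices. When many positions have a high price, we control the sampling error agent by agent. When few do, we control it by a VC-dimension bound. The two estimates balance at $\sqrt n$ positions. Section 6 proves the lower bounds.

## 2 Related Work

Individual fairness was formalized by Dwork et al. (2012) through a similarity metric. Singh and Joachims (2018) optimized fair rankings by linear programming over doubly stochastic matrices. The fairness definition and the LP studied here are due to Singh et al. (2021).

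The closest later work is by Devic et al. (2023), who extend the framework to matching with individual preferences and arbitrary nonnegative utilities. They point out an error in the proof of Proposition 4.4 of Singh et al. and prove a replacement. In it, additive errors $\xi$ in the probabilities cost a factor $1+O(n\xi)$, which leads to the quadratic sample bound. Our Theorem 5.4 keeps the idea of inflating and rescaling the estimates from these two papers, but adapts the inflation to the variance of each entry. None of our proofs relies on their perturbation results. Shen et al. (2023) study related axioms for assignment under uncertain priorities, and Devic et al. (2024) study stability and multigroup fairness of the Thompson sampling ranking.

Several of our techniques have precedents elsewhere. Solving an optimization problem on the empirical distribution is known as sample average approximation; see Mak et al. (1999) on its bias. Hartline et al. (2011) satisfy incentive constraints exactly by averaging over an algorithm's own samples. Uniform convergence over dual prices appears in Devanur and Hayes (2009) and Hsu et al. (2016). The obstruction behind Lemma 6.2, that a sampling procedure cannot reproduce a function that reaches zero at a kink, is familiar from Bernoulli factories (Keane and O'Brien, 1994).

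## 3 Ranking with Sampled Merits

### 3.1 Fairness and Utility

There are $n$ agents and $n$ positions, both indexed by $[n]$. A ranking is a bijection $\sigma$, with $\sigma(x)$ the position of agent $x$. A ranking distribution has a doubly stochastic matrix $P=(p_{x,k})$ of marginals. Every such matrix arises from some ranking distribution (Birkhoff, 1946).

The merit vector $v\in\mathbb R^n$ is drawn from a distribution $\Gamma$ without ties. Sorting $v$ in decreasing order gives the *merit ranking*. Let $R_x$ be the position of $x$ in it, let $q_{x,d}=\mathbb P[R_x\le d]$, and let $L_{x,d}=[d]$ be the $d$ best positions.

**Definition 3.1 (Singh et al., 2021).** $P$ is *$\phi$-fair* if
$$\sum_{k\in L_{x,d}}p_{x,k}\ \ge\ \phi\, q_{x,d}\qquad\text{for all }x,d. \tag{1}$$

The principal's utility is $U(P)=\sum_{x,k}u_{x,k}p_{x,k}$. We write $\mathrm{LP}(q)$ for the problem of maximizing $U$ over doubly stochastic matrices satisfying (1), and $\mathrm{OPT}(q)$ for its value. The marginal matrix $\pi$ of the merit ranking is always feasible.

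- In the **standard model** of Singh et al., $u_{x,k}=\mu_xw_k$, where $\mu_x=\mathbb E[v_x]$ and $w_1\ge\dots\ge w_n\ge0$. We number the agents so that $\mu_1\ge\dots\ge\mu_n\ge0$.
- In the **general model**, the $u_{x,k}\ge0$ are arbitrary. Each agent has her own strict order on positions, and $L_{x,d}$ consists of her $d$ favorites. The merit ranking $\sigma$ may be any fixed function of the sample, and $R_x=\min\{d:\sigma(x)\in L_{x,d}\}$. Taking $\sigma$ to be the agent-optimal stable matching gives the model of Devic et al. (2023).

### 3.2 Access to the Merit Distribution

An *$m$-sample algorithm* is given $\phi$, the preferences, and the utilities ($\mu$ and $w$ in the standard model). It sees $m$ independent samples from $\Gamma$ and computes a doubly stochastic matrix $\hat P$, from which a ranking is drawn. This ranking has marginals $\mathbb E[\hat P]$.

**Definition 3.2.** The algorithm is *$\epsilon$-optimal* if, on every instance, $\mathbb E[\hat P]$ is $\phi$-fair and has utility at least $(1-\epsilon)\mathrm{OPT}(q)$. It is *$(\epsilon,\delta)$-reusable* if, on every instance, with probability at least $1-\delta$ the matrix $\hat P$ is $(1-\epsilon)\phi$-fair and has utility at least $(1-\epsilon)\mathrm{OPT}(q)$.

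We write $\hat q$, $\hat\pi$, $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for empirical quantities. The *plug-in policy* outputs an optimal solution of $\mathrm{LP}(\hat q)$.

**Proposition 3.3.** For every $m\ge1$, the ranking drawn by the plug-in policy is $\phi$-fair and has expected utility $\mathbb E[\mathrm{OPT}(\hat q)]$.

*Proof.* The matrix $\hat P$ satisfies (1) with $\hat q$ in place of $q$. Take expectations and use $\mathbb E[\hat q]=q$. The second claim holds because $U$ is linear. ∎

### 3.3 Discussion

An $\epsilon$-optimal algorithm is fair in the same sense as Thompson sampling: the distribution of its output satisfies Definition 3.1, with no error term or failure probability. Like Thompson sampling, it needs new samples for each independent ranking. A principal who wants to publish one matrix and draw from it repeatedly needs a reusable algorithm.

As in the earlier work, the objective is known. Errors in it would affect the utility of the plug-in policy, but not its fairness.

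## 4 Optimal Policies in the Standard Model

For a doubly stochastic $P$ and $0\le j,k\le n$, let $Z_{j,k}(P)=\sum_{x\le j}\sum_{k'\le k}p_{x,k'}$. With $\mu_{n+1}=w_{n+1}=0$, summation by parts gives
$$U(P)=\sum_{j,k=1}^n(\mu_j-\mu_{j+1})(w_k-w_{k+1})\,Z_{j,k}(P). \tag{2}$$
All coefficients are nonnegative. We show that one $\phi$-fair matrix maximizes all the $Z_{j,k}$ at once.

### 4.1 Solving the Linear Program

Let $Q_{j,k}=\sum_{x\le j}q_{x,k}$ and $A_{j,k}=(1-\phi)k+\phi Q_{j,k}$.

**Theorem 4.1.** Every $\phi$-fair $P$ satisfies $Z_{j,k}(P)\le\min\{j,A_{j,k}\}$ for all $j,k$. Equality holds throughout for the $\phi$-fair matrix $P^*$ with entries $p^*_{x,k}=z_{x,k}-z_{x,k-1}$, where
$$z_{x,k}=\min\bigl\{1,\ \max\{\phi q_{x,k},\ A_{x,k}-x+1\}\bigr\}.$$
Hence $P^*$ solves $\mathrm{LP}(q)$ for all position weights simultaneously, and it can be computed from $q$ in $O(n^2)$ operations.

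In words, each agent first receives her entitlement to the top $k$ positions. The remaining mass $(1-\phi)k$ goes to the agents in order of expected merit, up to a total of 1 each.

*Proof.* Clearly $Z_{j,k}\le j$. Since $\sum_xq_{x,k}=k$, fairness to the agents $x>j$ gives $Z_{j,k}\le k-\phi(k-Q_{j,k})=A_{j,k}$.

For fixed $k$, the sequence $A_{j,k}-j$ is nonnegative at $j=0$ and has increments $\phi q_{j,k}-1\le0$. Let $f(k)$ be the largest $j\le n$ at which it is nonnegative. Using $A_{x,k}-x+1=(A_{x-1,k}-(x-1))+\phi q_{x,k}$, we get
$$z_{x,k}=\begin{cases}1 & \text{if } x\le f(k),\\ A_{x,k}-x+1&\text{if } x=f(k)+1,\\ \phi q_{x,k}&\text{if } x>f(k)+1.\end{cases} \tag{3}$$
Summing gives $\sum_{x\le j}z_{x,k}=\min\{j,A_{j,k}\}$. In particular $\sum_xz_{x,k}=k$, so the columns of $P^*$ sum to 1.

By its definition, $z_{x,k}$ is nondecreasing in $k$, so $P^*\ge0$. We have $z_{x,0}=0$, and $z_{x,n}=1$ because $A_{x,n}\ge x$. So the rows sum to 1. Finally, $z_{x,k}\ge\phi q_{x,k}$, which is (1). ∎

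The OPT/TS-Mixing policy of Singh et al. uses Thompson sampling with probability $\phi$ and sorts by $\mu$ otherwise. They asked for its worst-case loss.

**Corollary 4.2.** For $\phi<1$, the infimum over all instances of the ratio between the utility of OPT/TS-Mixing and $\mathrm{OPT}(q)$ is $1-\phi$.

*Proof.* The branch that sorts by $\mu$ already contributes at least $(1-\phi)\mathrm{OPT}(q)$.

Conversely, let $n-1\ge1/(1-\phi)$ and $w=(1,\dots,1,0)$. Agent 1 has merit $1/\tau$ with probability $\tau$ and 0 otherwise. The others have distinct fixed merits in $(0,\tau)$. By Theorem 4.1, $Z_{1,n-1}(P^*)=1$, so $\mathrm{OPT}(q)\ge1$. The utility of mixing tends to $1-\phi$ as $\tau\to0$. ∎

### 4.2 A Sample Bound Independent of the Number of Agents

In the standard model, we let the plug-in policy use the solution from Theorem 4.1.

**Theorem 4.3.** For all $\phi\in[0,1]$ and $m\ge1$, the plug-in policy is $\phi$-fair and has utility at least
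$$\Bigl(1-\frac{\phi}{4\sqrt m}\Bigr)\mathrm{OPT}(q).$$
Given the samples, it draws a ranking in $O(mn\log n)$ operations.

*Proof.* Fairness is Proposition 3.3.

*Utility.* Let $\lambda=\phi/(4\sqrt m)\le 1/4$. Fix $j,k\ge1$, and put $X=\hat A_{j,k}/j$ and $t=\mathbb E[X]=A_{j,k}/j$. By (2) and Theorem 4.1, it suffices to show
$$\mathbb E[\min\{1,X\}]\ge(1-\lambda)\min\{1,t\}. \tag{4}$$
If $k\le j$, then $X\le1$ always and (4) is immediate. Assume $k>j$, and let $r=Q_{j,k}/j$. Then $t\ge(1-\phi)+\phi r\ge r$.

The variable $\hat Q_{j,k}/j$ is an average of $m$ independent $[0,1]$-valued variables with mean $r$. Hence $\operatorname{Var}X\le16\lambda^2r(1-r)\le4\lambda^2$. As in Scarf (1958), Cauchy–Schwarz gives
$$\mathbb E[\min\{1,X\}]=\tfrac12\bigl(1+t-\mathbb E|1-X|\bigr)\ge\tfrac12\Bigl(1+t-\sqrt{(1-t)^2+\operatorname{Var}X}\Bigr).$$
If $t\ge1$, the square root is at most $t-1+2\lambda$, and (4) follows.

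If $t<1$, we have $4r(1-r)\le4t(1-t)+t^2$. For $t\le1/2$ this follows from $r\le t$, and for $1/2\le t<1$ the right side is at least 1. Since $4\lambda\le1$, we obtain $\operatorname{Var}X\le4\lambda t(1-t)+4\lambda^2t^2$. So the square root is at most $1-t+2\lambda t$, and (4) follows again.

*Running time.* Sorting the samples takes $O(mn\log n)$ operations. Apply (3) to $\hat q$, and note that $f$ is nondecreasing. In column $k$ of $\hat P$, the entries with $x\le f(k-1)$ vanish. The entries with $x>f(k)+1$ equal $\phi\hat\pi_{x,k}$, and at most $m$ of these are nonzero. At most $f(k)-f(k-1)+1$ entries remain. Thus $\hat P$ has at most $(m+2)n$ nonzero entries. We list them in $O(mn)$ operations by increasing $k$ while maintaining $\hat q_{\cdot,k}$, $f(k)$ and $\hat Q_{f(k),k}$.

Kang and Payor (2015) show that a fractional flow with $e$ edges on $O(n)$ vertices can be rounded in $O(e\log n)$ operations to a random integral flow, with every edge rounded up or down and its expectation preserved. Applied to $\hat P$, this gives a ranking with marginals $\hat P$. ∎

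Even one sample thus guarantees a ratio of $1-\phi/4\ge3/4$. OPT/TS-Mixing has the same asymptotic running time, but guarantees only $1-\phi$.

## 5 Optimal Policies in the General Model

### 5.1 Exact Fairness

We analyze the plug-in policy through prices on the positions. This requires two concentration lemmas. The first is a standard estimate for empirical distribution functions.

**Lemma 5.1.** Let $\mathcal E$ be a finite chain of events, let $0<\eta\le1$, and let $S=\max_{E\in\mathcal E}\bigl(\hat{\mathbb P}[E]-(1+\eta)\mathbb P[E]\bigr)$. Then $\mathbb P[S>a]\le2e^{-\eta ma}$ for all $a\ge0$.

*Proof.* Since the events are nested, we may take the samples to be uniform variables $\xi_1,\xi_2,\dots$ on $[0,1]$ and the events to be intervals $[0,t]$. Let $\Pi$ be an independent Poisson variable with mean $m$, so that $\mathbb P[\Pi\ge m]\ge1/2$.

Then $J(t)=|\{i\le\Pi:\xi_i\le t\}|$ is a Poisson process, and $\exp(\eta J(t)-(e^\eta-1)mt)$ is a martingale with mean 1. Because $e^\eta-1\le\eta(1+\eta)$, Doob's inequality gives
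$$\mathbb P[\exists t:\ J(t)>(1+\eta)mt+ma]\le e^{-\eta ma}.$$
This event contains the intersection of the independent events $\{S>a\}$ and $\{\Pi\ge m\}$. ∎

For prices $\omega\in\mathbb R^n$, call a pair $(x,d)$ *blocked* if $\omega_k>u_{x,k}$ for all $k\in L_{x,d}$. Let $B(\omega)$ be the set of blocked pairs, and let $s(\omega)$ be the number of positive coordinates of $\omega$. For a merit ranking $\sigma$, define
$$N_\omega=|\{x:(x,R_x)\in B(\omega)\}|.$$
Each agent counted here has $\omega_{\sigma(x)}>0$. Since $\sigma$ is a bijection, $N_\omega\le s(\omega)$.

**Lemma 5.2.** There is a function $\Lambda\ge0$ of the samples with $\mathbb E[\Lambda]=O(n^{1/4}/\sqrt m)$ such that $(\hat{\mathbb E}-\mathbb E)N_\omega\le\Lambda\, s(\omega)$ for all $\omega\in\mathbb R^n$.

*Proof.* For each power of two $s<2n$, define
$$\Lambda_s=\max_{s(\omega)\le s}\frac{(\hat{\mathbb E}-\mathbb E)N_\omega}{s}\in[0,1],\qquad \ell=\min\{s^2,n\},\qquad \eta_s=\sqrt{\frac{\ell\ln(en/\ell)}{sm}}.$$
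The variable $\Lambda=2\sum_s\Lambda_s$ satisfies the required inequality. With $\theta=s/\sqrt n$, the ratio of $\eta_s$ to $n^{1/4}/\sqrt m$ is $\sqrt{\theta\ln(e/\theta^2)}$ for $\theta\le1$ and $\theta^{-1/2}$ for $\theta\ge1$. These ratios have a bounded sum over powers of two. It therefore suffices to prove $\mathbb E[\Lambda_s]=O(\eta_s)$. Fix $s$, write $\eta=\eta_s$, and assume $\eta\le1$, as otherwise the claim is trivial.

If $s^2<n$, let $c_x$ be the largest $d\in\{0,\dots,n\}$ with $q_{x,d}\le1/s$. If $s^2\ge n$, let $c_x=0$. Call a pair $(x,d)$ *rare* if $d\le c_x$. Write $N_\omega=N'_\omega+N''_\omega$, where $N'_\omega$ counts the rare pairs. All maxima below are over $\omega$ with $s(\omega)\le s$.

*1. Pairs that are not rare.* The blocked pairs of agent $x$ are those with $d\le D_x$, for some $D_x$ depending on $\omega$. Let $I=\{x:D_x>c_x\}$. Then
$$N''_\omega=\sum_{x\in I}\mathbf 1[c_x<R_x\le D_x].$$
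We claim $|I|\le\ell$. This is clear if $s^2\ge n$. Otherwise, each $x\in I$ has $q_{x,D_x}>1/s$, while $\sum_xq_{x,D_x}=\mathbb E N_\omega\le s$.

Let $S_x$ be the variable of Lemma 5.1 for the chain of events $\{c_x<R_x\le d\}$. For every $a\ge0$,
$$(\hat{\mathbb E}-\mathbb E)N''_\omega\le\eta s+\sum_{x\in I}S_x\le\eta s+\ell a+\sum_{x=1}^n(S_x-a)_+.$$
The right side does not depend on $\omega$, and $\mathbb E(S_x-a)_+\le2e^{-\eta ma}/(\eta m)$. Choosing $a=\ln(n/\ell)/(\eta m)$ gives
$$\mathbb E\max_\omega(\hat{\mathbb E}-\mathbb E)N''_\omega\le\eta s+\frac{\ell(\ln(n/\ell)+2)}{\eta m}\le3\eta s .$$

*2. Rare pairs.* These exist only if $s^2<n$. We first show that the family $\{B(\omega):s(\omega)\le s\}$ has VC dimension at most $s$, with no dependence on $n$.

Suppose that $s+1$ pairs are shattered. Some $\omega$ blocks all of them, so the union of their sets $L_{x,d}$ has at most $s$ positions. For each position $k$ in this union, select one of the pairs that maximizes $u_{x,k}$ subject to $k\in L_{x,d}$. At least one pair is never selected. Any prices that block all selected pairs also block that pair, which contradicts shattering.

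Condition on the samples, and let $\nu$ be the measure on rare pairs with $\nu(x,d)=\hat{\mathbb P}[R_x=d]$. Its total mass $V$ satisfies $\mathbb E[V]=\sum_xq_{x,c_x}\le n/s$. The functions $F_\omega=N'_\omega/s$ take values in $[0,1]$, so
$$\hat{\mathbb E}(F_\omega-F_{\omega'})^2\le\hat{\mathbb E}|F_\omega-F_{\omega'}|\le\nu\bigl(B(\omega)\triangle B(\omega')\bigr)/s.$$

Haussler (1995) proved that, under any probability measure and for $0<\gamma\le1$, a family of VC dimension at most $s$ has a $\gamma$-cover in symmetric difference of size at most $e(s+1)(2e/\gamma)^s\le(4e^2/\gamma)^s$. Apply this to $\nu/V$ with $\gamma=r^2/(1+V/s)$; the case $V=0$ is trivial. For $r\le 1$, the covering number $\mathcal N(r)$ of $\{F_\omega\}$ in the empirical $L_2$ norm then satisfies
$$\ln\mathcal N(r)\le s\ln\bigl(4e^2(1+V/s)/r^2\bigr).$$

For a finite class of $[0,1]$-valued functions, symmetrization and Dudley's entropy bound (see van der Vaart and Wellner, 1996, Sections 2.2–2.3) give
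$$\mathbb E\max_\omega(\hat{\mathbb E}-\mathbb E)F_\omega\le\frac{O(1)}{\sqrt m}\,\mathbb E\int_0^1\sqrt{\ln\mathcal N(r)}\,dr.$$
By Jensen's inequality in $V$, the right side is $O\bigl(\sqrt{s\ln(en/s^2)/m}\bigr)=O(\eta)$.

Adding the two parts gives $\mathbb E[\Lambda_s]=O(\eta)$. ∎

We now write the sampling error of the dual objective as an integral of these counts.

**Theorem 5.3.** There is an absolute constant $C$ such that, in the general model with $\phi<1$, the plug-in policy is $\phi$-fair and has utility at least
$$\Bigl(1-C\,\frac{\phi}{1-\phi}\cdot\frac{n^{1/4}}{\sqrt m}\Bigr)\mathrm{OPT}(q).$$

*Proof.* By Proposition 3.3, we only need to bound $\mathbb E[\mathrm{OPT}(\hat q)]$. Relax the column constraints of $\mathrm{LP}(q)$ with multipliers $y\in\mathbb R^n$, and define
$$h_x(d)=\max_{k\in L_{x,d}}(u_{x,k}-y_k),\qquad b_x=h_x(n),\qquad g_x(d)=b_x-h_x(d).$$
The function $g_x$ is nonincreasing, and $g_x(n)=0$. For any probability vector $p_{x,\cdot}$ satisfying (1), summation by parts gives
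$$\sum_kp_{x,k}(u_{x,k}-y_k)\le b_x-\sum_{d<n}\bigl(g_x(d)-g_x(d+1)\bigr)\sum_{k\in L_{x,d}}p_{x,k}\le b_x-\phi\,\mathbb E[g_x(R_x)].$$
Equality is attained by placing mass $\phi\,\mathbb P[R_x=d]$ on a maximizer in $L_{x,d}$ for each $d$, and mass $1-\phi$ on an overall maximizer. By LP duality, $\mathrm{OPT}(q)=\min_y\Phi_q(y)$, where
$$\Phi_q(y)=W-\phi\,\mathbb E\sum_xg_x(R_x),\qquad W=\sum_ky_k+\sum_xb_x.$$
The same holds for $\hat q$, with $\hat{\mathbb E}$ in place of $\mathbb E$.

Let $y$ minimize $\Phi_{\hat q}$. Adding a constant to $y$ does not change $\Phi_{\hat q}$, so we may assume $\min_ky_k=0$. Then every $b_x\ge0$. For any merit ranking $\sigma$, we have $g_x(R_x)\le b_x+y_{\sigma(x)}$, and so $\sum_xg_x(R_x)\le W$. Hence
$$\mathrm{OPT}(\hat q)\ge(1-\phi)W. \tag{5}$$

Next, split $g_x=\min\{g_x,b_x\}+(-h_x)_+$. The first term is a nonnegative combination of indicators of initial segments, with total weight at most $b_x$. So with $\Lambda_0=\max_{x,d}(\hat q_{x,d}-q_{x,d})\ge0$,
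$$(\hat{\mathbb E}-\mathbb E)\sum_x\min\{g_x(R_x),b_x\}\le\Lambda_0\sum_xb_x.$$
For the second term, $h_x(d)<-t$ holds exactly when $(x,d)$ is blocked at prices $y-t\mathbf 1$. Lemma 5.2 gives
$$(\hat{\mathbb E}-\mathbb E)\sum_x(-h_x(R_x))_+=\int_0^\infty(\hat{\mathbb E}-\mathbb E)N_{y-t\mathbf 1}\,dt\le\Lambda\int_0^\infty s(y-t\mathbf 1)\,dt=\Lambda\sum_ky_k.$$
Combining these bounds with (5),
$$\mathrm{OPT}(q)\le\Phi_q(y)\le\Phi_{\hat q}(y)+\phi(\Lambda_0+\Lambda)W\le\Bigl(1+\tfrac{\phi}{1-\phi}(\Lambda_0+\Lambda)\Bigr)\mathrm{OPT}(\hat q).$$
Therefore $\mathrm{OPT}(\hat q)\ge\bigl(1-\frac{\phi}{1-\phi}(\Lambda_0+\Lambda)\bigr)\mathrm{OPT}(q)$.

Finally, $\Lambda_0$ is a maximum of $n^2$ centered sub-Gaussian variables with variance proxy $1/(4m)$. So $\mathbb E[\Lambda_0]\le\sqrt{\ln n/m}\le n^{1/4}/\sqrt m$. Taking expectations completes the proof. ∎

### 5.2 Reusable Policies

A reusable policy must also protect agents who were unlucky in the samples. We achieve this with upper confidence bounds on the entries of $\pi$.

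**Theorem 5.4.** Let $0<\epsilon\le\phi\le1$ and $0<\delta<1$. In the general model, there is a polynomial-time $(\epsilon,\delta)$-reusable algorithm with $m=\lceil9\phi^2n\ln(n^2/\delta)/\epsilon^2\rceil$ samples.

*Proof.* Let $\beta=\sqrt{\ln(n^2/\delta)/m}$ and $a_{x,k}=(\sqrt{\hat\pi_{x,k}}+\beta)^2$. We have $\beta\sqrt n\le\epsilon/(3\phi)\le1/3$. By Cauchy–Schwarz, every row and column sum of $a$ is at most $(1+\beta\sqrt n)^2\le1+\epsilon/\phi$.

The algorithm solves the LP with the right side of (1) replaced by $\frac{\phi}{1+\epsilon}\sum_{k\in L_{x,d}}a_{x,k}$. A nonnegative matrix with row and column sums at most 1 can be increased entrywise to a doubly stochastic one. Applying this to $\phi a/(1+\epsilon)$ shows that the LP is feasible.

The Chernoff bound and the inequality $\mathrm{KL}(r'\|r)\ge(\sqrt{r'}-\sqrt r)^2$ give $\mathbb P[a_{x,k}<\pi_{x,k}]\le e^{-m\beta^2}=\delta/n^2$. So $a\ge\pi$ with probability at least $1-\delta$. Assume this event. Then every feasible solution is $\frac{\phi}{1+\epsilon}$-fair.

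Let $P^*$ solve $\mathrm{LP}(q)$. The matrix $(P^*+\phi(a-\pi))/(1+\epsilon)$ is nonnegative, has row and column sums at most 1, and satisfies the modified fairness constraints. Increasing it to a doubly stochastic matrix gives a feasible solution with utility at least $\mathrm{OPT}(q)/(1+\epsilon)$. ∎

## 6 Lower Bounds

We now show that the rates in Theorems 4.3, 5.3 and 5.4 are optimal. In all instances below, agents prefer earlier positions. We describe an instance by the law $\rho$ of the merit ranking, and encode a ranking $\sigma$ by the merits $v_x=n-\sigma(x)$.

In the standard model, $\mu$ must be the mean of $v$. The next lemma lets us nevertheless choose $\mu$ and $\rho$ separately.

**Lemma 6.1.** Fix $\mu$, $w$ and any $\rho$, and run an algorithm for the standard model on encoded samples from $\rho$. If the algorithm is $\epsilon$-optimal, it satisfies the same guarantee for $(\mu,w,\rho)$. If it is $(\epsilon,\delta)$-reusable, it satisfies the $(2\epsilon,\delta)$ guarantee for $(\mu,w,\rho)$.

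*Proof.* With probability $1-\tau$, let $\Gamma_\tau$ output an encoded sample from $\rho$. Otherwise it outputs a Gaussian vector with identity covariance, centered so that $\Gamma_\tau$ has mean $\mu$. This is a valid instance.

Its probabilities satisfy $(1-\tau)q\le q^\tau\le q+\tau$, so $\mathrm{OPT}(q^\tau)\to\mathrm{OPT}(q)$ as $\tau\to0$, by Theorem 4.1. The laws of the $m$ samples in the two experiments differ by at most $m\tau$ in total variation. Letting $\tau\to0$ proves the first claim. For small $\tau$, success with parameter $\epsilon$ on $\Gamma_\tau$ implies success with parameter $2\epsilon$ on $(\mu,w,\rho)$. The same limit then proves the second claim. ∎

### 6.1 Exact Fairness

In both constructions, fairness forces a loss that is zero up to a threshold probability and grows linearly beyond it. Tracking such a function requires many samples.

**Lemma 6.2.** Let $0<t\le1$ and $\rho(\sigma_1)=a>0$. Obtain $\rho'$ from $\rho$ by moving mass $ta$ from $\sigma_0$ to $\sigma_1$, and assume $\rho'(\sigma_0)\ge a$. Let $D\ge0$ be a function of $m$ samples and independent coins such that:

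1. $\mathbb E_{\tilde\rho}D\ge\tilde\rho(\sigma_1)/a-1$ for every $\tilde\rho$ with the same support as $\rho$;
2. $\mathbb E_\rho D\le t/50$ and $\mathbb E_{\rho'}D\le2t$.

Then $m\ge2/(at^2)$.

*Proof.* Let $\beta=\sum_\sigma\sqrt{\rho(\sigma)\rho'(\sigma)}\le1$ and $\tilde\rho=\sqrt{\rho\rho'}/\beta$. The first condition gives $\mathbb E_{\tilde\rho}D\ge\sqrt{1+t}-1\ge2t/5$. Cauchy–Schwarz over the sample sequences gives
$$\beta^m\,\mathbb E_{\tilde\rho}D\le\sqrt{\mathbb E_\rho D\cdot\mathbb E_{\rho'}D}\le t/5.$$
Thus $\beta^m\le1/2$. On the other hand, $1-\beta=\frac12\sum_\sigma(\sqrt{\rho(\sigma)}-\sqrt{\rho'(\sigma)})^2\le at^2/4$. So $\beta^m\ge1-mat^2/4$. ∎

**Theorem 6.3.** Let $0<\phi<1$, $0<\epsilon\le\phi/300$ and $n\ge14/(\phi(1-\phi))$. Every $\epsilon$-optimal algorithm for the standard model has $m=\Omega(\phi^2/\epsilon^2)$.

*Proof.* Let $j=\lceil6/\phi\rceil$. Choose $k>j$ such that $a=(1-\phi)(k-j)/(\phi j)$ lies in $[1/6,1/3]$. This is possible because consecutive values differ by at most $1/6$. The assumption on $n$ ensures $j+k\le n$.

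Let $\mu$ and $w$ be the indicator vectors of $[j]$ and $[k]$. Let $\sigma_0$ rank the agents of $[j]$ first, and let $\sigma_1$ rank them last. If $\sigma_1$ has probability $r$ and $\sigma_0$ has probability $1-r$, Theorem 4.1 gives $\mathrm{OPT}=j-\phi j(r-a)_+$.

Put $D=(j-U(\hat P))/(\phi ja)\ge0$. By Lemma 6.1, the expected utility lies between $(1-\epsilon)\mathrm{OPT}$ and $\mathrm{OPT}$. Hence
$$(r/a-1)_+\le\mathbb E D\le(r/a-1)_++6\epsilon/\phi.$$
Lemma 6.2 applies with $t=300\epsilon/\phi$ and gives $m\ge6/t^2$. ∎

With arbitrary utilities, on the order of $\sqrt n$ such thresholds fit into one instance, and each sample is informative about only one of them.

**Theorem 6.4.** Fix $0<\phi<1$. For all sufficiently large $n$ and sufficiently small $\epsilon$, with thresholds depending only on $\phi$, every $\epsilon$-optimal algorithm for the general model has $m=\Omega_\phi(\sqrt n/\epsilon^2)$.

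*Proof.* For an integer $N$, let $H=\lceil N/(1-\phi)\rceil$, $K=\lceil3N/\phi\rceil$ and $T=H+K$. The agents consist of $H$ *leaders*, groups $G_1,\dots,G_N$ of size $K$ each, and at least $T/(1-\phi)$ *fillers*. We can take $N=\Theta_\phi(\sqrt n)$.

In each of the rankings $\sigma_0,\dots,\sigma_N$, leader $i$ has position $i$. Positions $H+1,\dots,T$ hold fillers in $\sigma_0$, and hold the group $G_s$ in $\sigma_s$. Let $k_s=H-N+s$. Positions beyond $T$ have utility 0. For $k\le T$, set $u_{x,k}=0$ if $x$ lies in a group $G_s$ and $k\ne k_s$, and set $u_{x,k}=1$ otherwise.

Let $D_s\ge0$ be the mass that $\hat P$ gives to $G_s$ in the positions $[T]\setminus\{k_s\}$. Then $U(\hat P)=T-\sum_sD_s$. Put $a=1/(\phi K)\le1/(3N)$. For any law $\tilde\rho$ on these rankings, fairness gives $G_s$ expected mass at least $\phi K\tilde\rho(\sigma_s)$ in $[T]$. At most one unit fits in position $k_s$, so
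$$\mathbb E_{\tilde\rho}D_s\ge\tilde\rho(\sigma_s)/a-1. \tag{6}$$

Let $t=100\epsilon T/N=O_\phi(\epsilon)$, which is at most 1 for small $\epsilon$. For $\alpha\in\{0,1\}^N$, let $\rho_\alpha(\sigma_s)=a(1+t\alpha_s)$ for $s\ge1$. The remaining mass, at least $1/3$, is on $\sigma_0$.

We claim that $\mathrm{OPT}\ge T-t\sum_s\alpha_s$ under $\rho_\alpha$. Start from the matrix $\phi\pi$, which satisfies (1), and proceed as follows.

1. Pack the leaders' mass, in order, into the earliest positions. No mass moves to a later position. Since $\phi H\le H-N$, the positions $k_s$ become empty.
2. Group $G_s$ has mass $1+t\alpha_s$ in positions $H+1,\dots,T$. Move one unit of it forward to $k_s$.
3. Fill the first $T$ columns with the fillers' unused mass, which totals at least $T$. Complete the matrix arbitrarily to a doubly stochastic one.

Each step preserves (1), and the result has the claimed utility.

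It follows that $\sum_s(\mathbb E_{\rho_\alpha}D_s-t\alpha_s)\le\epsilon T$ for every $\alpha$. By (6), each summand is nonnegative. Averaging over $s$ and $\alpha$, we find an index $s$ and two vectors $\alpha,\alpha'$, differing only in $\alpha_s=0$ and $\alpha'_s=1$, with
$$\mathbb E_{\rho_\alpha}D_s+(\mathbb E_{\rho_{\alpha'}}D_s-t)\le2\epsilon T/N=t/50.$$
Lemma 6.2, applied to $\sigma_s$ and $D_s$, gives $m\ge6N/t^2$. ∎

### 6.2 Reusable Policies

**Theorem 6.5.** Let $0<\phi\le1$, $0<\epsilon\le\phi/16$, $0<\delta\le1/4$ and $n\ge513$. Every $(\epsilon,\delta)$-reusable algorithm, even for the standard model, has $m=\Omega(\phi^2n\log(n/\delta)/\epsilon^2)$.

*Proof.* Let $\mu=w=(1,0,\dots,0)$, $N=\lfloor(n-1)/2\rfloor$ and $t=8\epsilon/\phi\le1/2$. Form $N$ disjoint pairs of agents other than agent 1. In each pair, independently, one uniformly chosen member is *heavy* and the other is *light*. The merit ranking places a heavy agent first with probability $(1+t)/(2N)$ and a light agent first with probability $(1-t)/(2N)$. The other agents follow in a fixed order. By Theorem 4.1, $\mathrm{OPT}=1-\phi$.

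By Lemma 6.1, with probability at least $1-\delta$ we have $\hat p_{1,1}\ge(1-2\epsilon)(1-\phi)$, and all the surpluses $\hat p_{x,1}-(1-2\epsilon)\phi q_{x,1}$ for $x\ne1$ are nonnegative. Call this event *success*. On success, the surpluses sum to at most $2\epsilon$.

Mark a paired agent $x$ if $\hat p_{x,1}\ge(1-2\epsilon)\phi(1+t)/(2N)$. Call a pair *decided* if exactly one of its members is marked. On success, all heavy agents are marked. A marked light agent has surplus at least $\phi t/(2N)=4\epsilon/N$, so there are at most $N/2$ of them. Thus success requires at least $N/2$ decided pairs, with the heavy member marked in each.

Let $\Delta_i$ be the difference between the numbers of samples in which the two members of pair $i$ come first. The likelihood factors over the pairs. So given the samples and the algorithm's coins, the identities of the heavy members are independent. Each member of pair $i$ is light with conditional probability at least
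$$\tfrac12\Bigl(\tfrac{1-t}{1+t}\Bigr)^{|\Delta_i|}\ge\tfrac12e^{-3t|\Delta_i|}.$$

We have $\mathbb E|\Delta_i|\le b:=mt/N+\sqrt{m/N}$. With probability at least $1/2$, therefore, $\sum_i|\Delta_i|\le2Nb$. In that case at most $N/4$ pairs have $|\Delta_i|>8b$. Success then requires correct decisions on at least $N/4$ pairs, each of which is wrong independently with probability at least $\zeta=\frac12e^{-24tb}$. Hence
$$\delta\ge\tfrac12\bigl(1-e^{-N\zeta/4}\bigr).$$

Since $\delta\le1/4$, this gives $N\zeta\le16\delta$. Using $N/\delta\ge1024$, we obtain
$$24tb\ge\ln\frac{N}{32\delta}\ge\frac12\ln\frac N\delta.$$
As $tb=mt^2/N+\sqrt{mt^2/N}$, we conclude that $mt^2/N=\Omega(\ln(N/\delta))$. ∎

## 7 Conclusions and Future Work

A principal can rank fairly and nearly optimally without knowing each agent's entitlement accurately. Sampling errors cancel in the fairness constraints, and in the standard model the utility depends only on aggregates that a few samples estimate well. Dependence on $n$ has two sources. Arbitrary utilities cost a factor $\sqrt n$, and reusing one batch of samples costs a factor $n\log n$.

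Some questions remain. Theorems 5.3 and 6.4 match for each fixed $\phi\in(0,1)$, but they do not determine the dependence on $\phi$. They also do not cover $\phi=1$ when preferences differ between agents. The utilities in Theorem 6.4 are not monotone in the position, and it would be useful to know whether monotonicity alone gives a bound independent of $n$. Finally, our lower bounds assume a fixed sample budget. We have not determined the best expected number of samples for algorithms that may stop adaptively.
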